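\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,natbib,amsmath,amssymb,amsthm,algorithm,algorithmic}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\an}{\operatorname{an}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tO}{\widetilde{\mathcal{O}}}
\newcommand{\tT}{\widetilde{\Theta}}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\title{Online learning with hidden low-rank side-observation graphs:\\ one twin is enough}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study adversarial bandits with $N$ arms in which playing an arm reveals the loss of each other arm independently, with probability at least $r$. These probabilities are \emph{unknown}, may depend on both arms, and change adversarially from round to round. Such side observations are known to help when all probabilities in a round coincide, and to be useless in general. We determine when they help if the probability vectors lie in an \emph{unknown} subspace of dimension $d$. Suppose that the probability of observing the comparator is an unknown linear combination, of $\ell_1$ norm at most $\kappa$, of the probabilities of observing the other arms. Then regret $\tO(\kappa\,\mathrm{poly}(d/r)\sqrt T)$ is achievable, with only polylogarithmic dependence on $N$. The factor $\kappa$ is necessary until the bandit rate is reached, and all but $d$ arms satisfy the condition with $\kappa=d$. For stochastic block models with $d$ hidden blocks and constant $r$, we find three minimax rates, up to logarithmic factors: $\sqrt{NT}$ if the comparator may be alone in its block, $d\sqrt T$ if the block contains one more arm, and $\sqrt{dT}$ if it contains a logarithmic number of arms. The upper bounds are proved by minimax duality and do not come with an efficient implementation.
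\end{abstract}

\section{INTRODUCTION}

A learner that repeatedly chooses one of $N$ arms often sees more than the loss of its own choice. A probed sensor relays readings of nearby sensors, and an offer made to one user draws reactions from that user's friends. \citet{mannor2011} model such side observations by a graph on the arms. If the graph is disclosed, its independence number replaces $N$ in the bandit regret $\sqrt{NT}$ \citep{alon2013,kocak2014}. In these examples, however, nobody discloses the graph. Moreover, the conditions that drive the losses, such as weather or the time of day, also drive the chances of observing them.

Two results describe what is possible when the graph is hidden and its law changes arbitrarily along with the losses. \citet{kocak2016} consider Erd\H os--R\'enyi graphs with an unknown parameter $r_t$ in round $t$. They obtain regret of order $\sqrt{(N^2+\sum_t1/r_t)\log N}$, provided that each round produces about $\log T$ side observations on average. Their method relies on all arms having the same observation probability, so that each arm can be calibrated against the rest. In the other direction, \citet{cohen2016} show that regret $\Omega(\sqrt{NT})$ is unavoidable in general. In their construction, all arms \emph{except one} have the same observation probability. This leaves little apparent room for a positive answer to the closing question of \citet{kocak2016}, who ask whether hidden side observations can be exploited under much weaker assumptions.

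Our main contribution is to show that they can. We let the edge probabilities depend on the round and on both endpoints. We assume that they are at least $r$, and that the rows of the probability matrices lie in a common $d$-dimensional subspace, \emph{which the learner does not know}. This covers stochastic block models with hidden communities and adversarially changing connection probabilities, together with their degree-corrected and mixed-membership variants. We impose no separation between communities and no spectral gap, so the subspace need not be learnable.

In this model, the regret against an arm is governed by the smallest $\ell_1$ norm $\kappa$ of a linear formula that expresses its observation probability through those of the other arms. For fixed $d\ge2$ and $r\le1/4$, we prove that the minimax regret is
\[
\tT\Big(\min\{\kappa,\sqrt N,\sqrt T\}\cdot\sqrt T\Big).
\]
The upper bound is polynomial in $d/r$. At most $d$ arms have $\kappa>d$. Hence, without any assumption on $\kappa$, the learner can compete with the $(d+1)$-th best arm at a cost of $\tO(\mathrm{poly}(d/r)\sqrt T)$.

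For block models we also determine the dependence on $d$. Call two arms \emph{twins} if they belong to the same block. For constant $r\le1/4$, $d\ge3$, and large enough $N$ and $T$, the rates are as follows.
\begin{center}
\begin{tabular}{lll}
\hline
Twins guaranteed to the comparator & Minimax regret & Source\\
\hline
none & $\tT(\sqrt{NT})$ & \citet{cohen2016}\\
one & $\tT(d\sqrt T)$ & Theorems~\ref{thm:block} and~\ref{thm:lower}\\
of order $(\log T)/r$ & $\tT(\sqrt{dT})$ & Theorems~\ref{thm:block} and~\ref{thm:lower}\\
\hline
\end{tabular}
\end{center}
Thus a single twin, whose identity is unknown, removes the polynomial dependence on $N$. Up to a constant, the condition in the last row is that of \citet{kocak2016}, imposed only on the comparator's block.

Other work on hidden graphs assumes that either the losses or the graph law is stationary. \citet{cohen2016} obtain $\tO(\sqrt{\alpha T})$ regret for i.i.d.\ losses and graphs of independence number $\alpha$. \citet{ghari2021} and \citet{esposito2022} allow adversarial losses and unknown, heterogeneous edge probabilities, but these are fixed and can be estimated by averaging over time. Low-rank observation probabilities have been studied offline, in matrix completion \citep{ma2019} and causal inference \citep{abadie2024}. Those methods first estimate the probability matrix, a step that we avoid. Our analysis builds on the information-theoretic study of Thompson sampling by \citet{russo2016}, and on its use for adversarial problems by \citet{bubeck2015} and \citet{lattimore2019}.

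\section{PROBLEM DEFINITION}

Let $N,T\ge2$, $d\le N$ and $r\in(0,1]$. Before the game, the environment fixes a subspace $V\subseteq\mathbb R^N$ of dimension at most $d$, losses $\ell_t\in[0,1]^N$, and vectors $v^{t,a}\in V\cap[r,1]^N$ for all $t\in[T]$ and $a\in[N]$. None of these is shown to the learner. Round $t$ proceeds as follows.
\begin{enumerate}
\item The learner picks an arm $I_t$, possibly at random, and incurs the loss $\ell_{t,I_t}$.
\item For $i\ne I_t$, independent Bernoulli variables $O_{t,i}$ with means $v^{t,I_t}_i$ are drawn. We set $O_{t,I_t}=1$.
\item The learner sees $O_{t,i}$ and $Y_{t,i}=O_{t,i}\ell_{t,i}$ for all $i$.
\end{enumerate}
Write $H_t=(I_t,O_t,Y_t)$, and let $\F_t$ be the history $H_1,\dots,H_t$. The regret against arm $j$ is
\[
R_T(j)=\E\sum_{t=1}^T(\ell_{t,I_t}-\ell_{t,j}).
\]
A vector $c\in\mathbb R^N$ \emph{reproduces} $j$ if $\ip cv=v_j$ for all $v\in V$. Define
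\[
\kappa_j(V)=\min\{\|c\|_1: c\text{ reproduces }j,\ c_j=0\},\qquad \min\emptyset=\infty .
\]
By duality, this is the least $\kappa$ such that $|v_j|\le\kappa\max_{i\neq j}|v_i|$ for all $v\in V$.

In a \emph{block model}, $V$ consists of the vectors that are constant on each part of a hidden partition of $[N]$ into at most $d$ blocks. An arm with a twin then has $\kappa_j(V)=1$. Erd\H os--R\'enyi graphs correspond to one block. If the probabilities within a block are only proportional, as in a degree-corrected model, an arm that is not alone in its block has $\kappa_j(V)\le1/r$.

The difficulty is that a side observation has mean $v_j\ell_j$, so the adversary can mask a change in $\ell_j$ by a change in $v_j$. The remedy of \citet{kocak2016} is to multiply $Y_j$ by an estimate of $1/v_j$ built from many arms that share the probability $v_j$. Here the learner does not know which arms these are. There may also be only one, and a single bit gives no nearly unbiased estimate of $1/v_j$.

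We use two ideas. First, for every guess $\phi$ of $1/v_j$,
\begin{equation}\label{eq:newton}
v_j(2\phi-v_j\phi^2)=1-(1-v_j\phi)^2\le1 .
\end{equation}
The corrected weight $2\phi-v_j\phi^2$, a Newton step for the reciprocal, is affine in $v_j$. One twin therefore suffices to estimate it, and the resulting loss estimate is never too large in expectation. Second, a \emph{false} twin $i$ creates a bias proportional to $(v_i-v_j)\ell_j$. Side observations do not measure this product, since that would use the bit $O_j$ twice. In a low-rank model, however, the discrepancies $v_i-v_j$ of different candidates are linearly dependent. Apart from a few candidates, which can be checked by playing them, the bias of each can be measured with the bits of the others.

\section{ALGORITHM}

The learner first replaces every observed loss by an independent Bernoulli variable with that mean. This preserves $V$ and the expected regret, so we may assume that losses are binary. There are then finitely many deterministic strategies. Our algorithm plays the mixture of them that minimizes the worst-case regret over the class of environments and comparators in question.

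A \emph{world} $\omega$ is an environment in this class together with an admissible comparator $J(\omega)$. By the minimax theorem for bounded games in which one player has finitely many pure strategies, the regret of our algorithm equals the supremum of the optimal Bayesian regret over finitely supported priors on worlds. We bound the latter using Algorithm~\ref{alg:ts}. Below, $\Pp_t$ and $\E_t$ denote conditioning on $\F_{t-1}$.

\begin{algorithm}[h]
\caption{Thompson sampling, the response to a given prior}\label{alg:ts}
\begin{algorithmic}[1]
\FOR{$t=1$ \textbf{to} $T$}
\STATE Set $p_{t,i}=\Pp_t[J=i]$ for all $i\in[N]$.
\STATE Draw $I_t\sim p_t$, observe $H_t$, and update the posterior.
\ENDFOR
\end{algorithmic}
\end{algorithm}

The analysis needs estimates of reciprocals. Part (a) of the next lemma is geometric resampling \citep{neu2013,kocak2016}. Part (b) extends it to signed inputs.

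\begin{lemma}\label{lem:F}
In each of the following cases there is a function $F$, affine in each of its $K$ arguments, such that $|\rho F(\rho,\dots,\rho)-1|\le1/T$ for all $\rho\in[r,1]$.

\noindent\textup{(a)} $K\ge(\log T)/r$ and $F:[0,1]^K\to[0,K+1]$.

\noindent\textup{(b)} $K\ge2(d/r)^2\log(4dT/r)$ and $F:[-d,d]^K\to[0,dK]$.
\end{lemma}
\begin{proof}
For (a), take $F(x)=\sum_{i=0}^K\prod_{l\le i}(1-x_l)$. Then $\rho F(\rho,\dots,\rho)=1-(1-\rho)^{K+1}$.

For (b), consider a walk from $0$ with independent $\pm1$ steps of means $x_l/d$. Let $\sigma$ be its hitting time of $1$, and put $F(x)=d\,\E\min\{\sigma,K\}$. If all steps have mean $\beta=\rho/d$, then $\E\sigma=1/\beta$, and Hoeffding's inequality gives $\Pp[\sigma>i]\le e^{-i\beta^2/2}$. Hence
\[
0\le1-\rho F(\rho,\dots,\rho)=\beta\sum_{i\ge K}\Pp[\sigma>i]\le(4/\beta)e^{-K\beta^2/2}\le1/T.\qedhere
\]
\end{proof}

We also need the fact that most arms can be reproduced from a random set of arms. In the general model, put $n=d$ and call a vector \emph{simple} if it has at most $d$ nonzero entries, all in $[-1,1]$. In the block model, put $n=1$ and call the standard basis vectors simple. In both cases simple vectors have $\ell_1$ norm at most $n$. The next lemma combines barycentric spanners \citep{awerbuch2004} with the sampling argument of \citet{clarkson1995}.

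\begin{lemma}\label{lem:anchor}
Fix $V$.

\noindent\textup{(a)} Every $R\subseteq[N]$ contains a set $\an(R)$ of at most $d$ \emph{anchors} such that each arm of $R$ is reproduced by a simple vector supported on $\an(R)$.

\noindent\textup{(b)} Let $q\in(0,1]$ and $g\in\mathbb N$. For all but $2dg/q$ arms $j$, the following holds. A random set containing each $i\ne j$ independently with probability at least $q$ supports a simple vector reproducing $j$, with probability at least $1-2^{-g}$.
\end{lemma}
\begin{proof}
(a) Among the functionals $v\mapsto v_i$ on $V$ with $i\in R$, choose a basis of their span with the largest absolute determinant, and apply Cramer's rule. In the block model, take one arm of $R$ from each block that $R$ meets.

(b) Let $R$ contain each arm independently with probability $q/g$. Let $f_j$ be the probability that $R\setminus\{j\}$ supports no simple vector reproducing $j$. If this happens and $j\in R$, then $j\in\an(R)$. Thus $(q/g)\sum_jf_j\le d$, and at most $2dg/q$ arms have $f_j>1/2$. For the remaining arms, use the union of $g$ independent copies of $R$, whose inclusion probability is at most $q$.
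\end{proof}

We can now state the upper bounds. Throughout, $\lesssim$ hides a universal constant and $\Lambda=\log(NT\kappa/r)$, with $\kappa=1$ for block models. The learner knows $N,T,d,r$ and $\kappa$.

\begin{theorem}\label{thm:main}
There is a universal constant $C$ with the following property. For every $\kappa\ge1$, some strategy guarantees, in every environment and against every arm $j$ with $\kappa_j(V)\le\kappa$,
\[
R_T(j)\lesssim\kappa\,(d\Lambda/r)^C\sqrt T .
\]
\end{theorem}

By Lemma~\ref{lem:anchor}(a) with $R=[N]$, the choice $\kappa=d$ covers all but at most $d$ arms.

\begin{theorem}\label{thm:block}
Consider block models with at most $d$ blocks.

\noindent\textup{(a)} Some strategy guarantees $R_T(j)\lesssim\Lambda^6r^{-3}d\sqrt T$ against every arm $j$ that has a twin.

\noindent\textup{(b)} Some strategy guarantees $R_T(j)\lesssim\Lambda^4r^{-3}\sqrt{dT}$ against every arm $j$ that has at least $12\lceil2\log(6T)/r\rceil$ twins.
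\end{theorem}

\section{PROOF OF THEOREMS \ref{thm:main} AND \ref{thm:block}}

The usual analysis of Thompson sampling charges regret to the information gained about a hidden parameter. We cannot use $V$ as this parameter, since even a partition can have entropy of order $N\log d$. Instead, we compare a world in which $j$ is the comparator with a second world drawn from the posterior. The two worlds exchange short messages to agree on estimates of $\ell_j$. The regret then depends only on the lengths of these messages.

\subsection{EXCHANGES BETWEEN TWO WORLDS}

Fix a finitely supported prior. Each world comes with a set $D(\omega)\subseteq[N]\setminus\{J(\omega)\}$ of at most $n$ arms. It will contain the arms whose bits are needed to calibrate $J$; playing such an arm erases its bit. Put $\eps=2/T$. Let $\E_v$ denote expectation over independent bits $O_i$ with means $v_i$.

An \emph{exchange} consists of fixed sets $\Gamma\subseteq[N]$ and $\Theta_1,\dots,\Theta_k\subseteq[N]\setminus\Gamma$, and four finite-valued maps. These assign to every ordered pair of worlds a \emph{transcript} $\Pi(\omega^1,\omega^2)=(B,U,A,X)$, where
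\[
B=B(\omega^2),\qquad U=U(\omega^1),\qquad A=A(U,\omega^2),\qquad X=X(A,\omega^1).
\]
The message $B$ specifies a set $\cE$ of at most $s$ \emph{exceptional} arms and sets $B_l\subseteq\Theta_l$ of size at most $d$. The message $U$ specifies $j=J(\omega^1)$ and $D=D(\omega^1)$. Some values of $U$ are designated \emph{active}. Being active depends only on $(j,D)$ and implies $j\in\Gamma$. A transcript is \emph{live} if $U$ is active and $j\notin\cE$.

A live transcript must determine a set $\cL\subseteq[k]$ and two functions $G^1,G^2$ of $(O_i)_{i\notin\Gamma}$. For each $l\in\cL$, it must also determine vectors $c_l^1,c_l^2$ supported on $\Theta_l$, a vector $\psi_l$ supported on $B_l$, and a function $z_l$ of $(O_i)_{i\notin\Gamma\cup\Theta_l}$. We require the following, for constants $M,\lambda\ge1$.
\begin{itemize}
\item[(E1)] $G^2-G^1=\sum_{l\in\cL}\ip{c^2_l-c^1_l}{O}\,z_l$.
\item[(E2)] $|G^1|,|G^2|\le M$, the vectors $c^1_l,c^2_l,\psi_l$ have $\ell_1$ norm at most $\lambda$, and $|z_l|\le M/(k\lambda)$.
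\item[(E3)] For $v\in V(\omega^1)\cap[r,1]^N$, we have $v_j\E_vG^1\le1+\eps$ and $|\ip{c^1_l}v-v_j|\le\eps$.
\item[(E4)] For $v\in V(\omega^2)\cap[r,1]^N$, we have $v_j\E_vG^2\ge1-\eps$, $|\ip{c^2_l}v-v_j|\le\eps$, and $|\ip{c^2_l-c^1_l-\psi_l}v|\le\eps$.
\end{itemize}
Thus $G^1$ and $G^2$ are the importance weights proposed by the two worlds, and $\psi_l$ expresses their disagreement in terms of $d$ anchors. Let $h_B$ be one plus the logarithm of the number of possible values of $B$, and define $h_U,h_A,h_X$ likewise. The exchange \emph{covers} a pair $(\omega,a)$ if $U(\omega)$ is active and $a\in\Gamma$.

\begin{proposition}\label{prop}
Suppose that $L$ exchanges, obeying common bounds on the parameters above, together cover every pair $(\omega,a)$ with $a\notin D(\omega)$. Then the Bayesian regret of Algorithm~\ref{alg:ts} is
\[
\lesssim LnM\sqrt{T\big(h_B+(s+kd)h_U+d\,h_Uh_Ah_X\big)} .
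\]
\end{proposition}

\subsection{AUXILIARY LEMMAS}

The first lemma uses the moment argument of \citet{khasminskii1959}.

\begin{lemma}\label{lem:max}
Let $\mathcal Y$ be finite and $h>0$. Let $x_{t,y}\ge0$ be $\F_{t-1}$-measurable, with $\E_t\sum_{t'\ge t}x_{t',y}\le h$ for all $t$ and all $y\in\mathcal Y$. Then, for every $\mathcal Y$-valued function $Q$ of the world and every $t$,
\[
\E_t\sum_{t'\ge t}\sum_y\Pp_{t'}[Q=y]\,x_{t',y}\le2h\log(2|\mathcal Y|).
\]
\end{lemma}
\begin{proof}
Let $S_{t,y}=\sum_{t'\ge t}x_{t',y}$. The left side equals $\E_tS_{t,Q}$, which is at most $\E_t\max_yS_{t,y}$. Since $S_{t,y}^m\le m\sum_{t'\ge t}x_{t',y}S_{t',y}^{m-1}$, induction gives $\E_tS_{t,y}^m\le m!\,h^m$. Hence $\E_t\exp(S_{t,y}/2h)\le2$. Sum over $y$ and apply Jensen's inequality.
\end{proof}

Fix an exchange and a round $t$, and condition on $\F_{t-1}$. We drop $t$ from $H,I,O,Y,\ell$ and $p$. For a function $Q$ of the true world $\omega$, let $\iota_t(Q)$ be the mutual information between $Q$ and $H$ under $\Pp_t$. Conditional versions are written $\iota_t(Q\mid\cdot)$. By the chain rule, the expected sum of these quantities over the remaining rounds is at most the logarithm of the number of values of $Q$.

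Let $\omega',\omega''$ be posterior samples, independent of each other and of $(\omega,H)$. The observation $H$ always comes from $\omega$. We use three joint laws of $(\Pi,H)$:
\[
\E^0:\ \Pi=\Pi(\omega',\omega''),\qquad
\E^1:\ \Pi=\Pi(\omega,\omega''),\qquad
\E^2:\ \Pi=\Pi(\omega',\omega).
\]
In all three, $\Pi$ has the same law $\mu$ and is independent of $I$. Write $\mu(\cdot\mid b)$ for its law given $B=b$.

\begin{lemma}\label{lem:swap}
There are $\F_{t-1}$-measurable $\gamma_t\ge0$ with $\E\sum_t\gamma_t\lesssim h_Uh_Ah_X$ and the following property. Suppose that $|f(\pi,H)|\le m_1(\pi,I)$ and $|\sum_\pi\mu(\pi\mid b)f(\pi,H)|\le m_0(I)$ for all values of the arguments. Then, for $i=1,2$,
\[
|\E^if-\E^0f|\le\sqrt{2\gamma_t\,\E^0m_1^2}+\sqrt{2\iota_t(B)\,\E^0m_0^2}.
\]
\end{lemma}
\begin{proof}
Write $q_t(u)=\Pp_t[U(\omega)=u]$ and set $\gamma_t=\iota_t(U)+\gamma_t'+\gamma_t''$, where
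\begin{align*}
\gamma'_t&=\sum_uq_t(u)\sum_\alpha\Pp_t[A(u,\omega)=\alpha]\;\iota_t\big(X(\alpha,\omega)\mid U=u\big),\\
\gamma''_t&=\sum_uq_t(u)\,\iota_t\big(A(u,\omega)\mid B\big).
\end{align*}
Under $\E^1$, the transcript is a function of $(\omega'',U,X)$. By the chain rule, its mutual information with $H$ is at most $\iota_t(U)+\gamma'_t$. Apply Pinsker's inequality given $(\Pi,I)$, followed by Cauchy--Schwarz. This proves the claim for $i=1$.

Under $\E^2$, the transcript is a function of $(B,\omega',A)$. Its mutual information with $H$ given $B$ is therefore at most $\gamma''_t$. By the same argument, redrawing $\Pi$ from $\mu(\cdot\mid B)$, conditionally independently of $H$, changes the mean of $f$ by at most $\sqrt{2\gamma_t''\E^0m_1^2}$. What remains is the mean of a function of $(B,H)$ bounded by $m_0(I)$. Making $B$ independent of $H$ changes it by at most $\sqrt{2\iota_t(B)\E^0m_0^2}$, and yields $\E^0f$.

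It remains to sum $\gamma_t$. We have $\E\sum_t\iota_t(U)\le h_U$, and Lemma~\ref{lem:max} with $Q=U$ gives $\E\sum_t\gamma''_t\le2h_Ah_U$.

For $\gamma'_t$, fix $u$ with $q_1(u)>0$ and write $q_t=q_t(u)$. The chain rule conditional on $U=u$ gives, for every $\alpha$,
\[
\E_t\sum_{t'\ge t}q_{t'}\,\iota_{t'}\big(X(\alpha,\omega)\mid U=u\big)\le q_th_X .
\]
Say that round $t$ is in phase $i\ge0$ if $\max_{t'\le t}q_{t'}\in[2^iq_1,2^{i+1}q_1)$. Since $q_t$ is a martingale, phase $i$ occurs with probability at most $2^{-i}$. The summands above, set to zero outside phase $i$, satisfy the hypothesis of Lemma~\ref{lem:max} with $h=2^{i+1}q_1h_X$. For rounds before the phase, this follows by conditioning on its first round.

Apply that lemma at the first round of the phase, with $Q=A(u,\omega)$. The contribution of $u$ and phase $i$ to $\E\sum_t\gamma'_t$ is at most $4q_1h_Xh_A$. There are at most $1+\log_2(1/q_1)$ phases. Finally, $\sum_uq_1(u)(1+\log_2(1/q_1(u)))\lesssim h_U$.
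\end{proof}

The last lemma is a block version of the leave-one-out formula for least squares. It is what lets us avoid using a bit twice.

\begin{lemma}\label{lem:loo}
Consider functions on a finite set, with the inner product given by positive weights $\mu$. Partition the set into classes, and let $\Psi$ be a subspace of dimension at most $d$. There are a family $S$ of at most $2d$ classes, a function $\tau\ge0$ with $\sum_\pi\mu(\pi)\tau(\pi)\le d$, and a linear map $\zeta\mapsto Z$ on functions vanishing on the classes in $S$, such that:
\begin{itemize}
\item[\textup{(i)}] $\zeta-Z$ is orthogonal to $\Psi$;
\item[\textup{(ii)}] the values of $Z$ on a class do not depend on the values of $\zeta$ on that class;
\item[\textup{(iii)}] $\|Z\|\le3\|\zeta\|$ and $|Z(\pi)|\le2\sqrt{\tau(\pi)}\,\|\zeta\|$ for all $\pi$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $P$ be the orthogonal projection onto $\Psi$, and let $\tau$ be the sum of the squares of an orthonormal basis of $\Psi$. Let $E_j$ be multiplication by the indicator of class $j$. The operators $E_jPE_j$ are positive semidefinite, and their traces sum to at most $d$. Thus $S=\{j:\|E_jPE_j\|>1/2\}$ has at most $2d$ elements.

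Solve $y-\sum_jE_jPE_jy=\zeta$ separately on each class outside $S$, and set $y=0$ on the others. Then $\|y\|\le2\|\zeta\|$. Put $Z=\sum_jE_jP(y-E_jy)$, which satisfies (ii). We have $\zeta-Z=y-Py$, which gives (i) and the first bound in (iii). The second follows from $|(Px)(\pi)|\le\sqrt{\tau(\pi)}\|x\|$.
\end{proof}

\subsection{PROOF OF PROPOSITION \ref{prop}}

\paragraph{Splitting the regret.}
Fix a round. For each exchange, let $W(u,a)=1/(1-p(D))$ if $a\notin D$ and this is the first exchange that covers $(\omega,a)$ when $U(\omega)=u$. Otherwise let $W(u,a)=0$. This depends only on $(j,D,a)$, and $1-p(D)\ge p_j>0$ for every $u$ of positive probability. Summed over the exchanges, $\sum_ap_aW(U,a)$ equals one. With $\Delta(u)=\E_t\ell_j-\E_t[\ell_j\mid U=u]$, the conditional regret of the round is therefore the sum over the exchanges of
\[
\E^0\big[W(U,I)\Delta(U)\big].
\]
We bound this quantity for one exchange.

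Let $\bar p$ be the mass of $p$ outside its $n$ largest entries. For $p_a>0$, put $w(a)=1/\max\{p_a,\bar p\}$. Then $W(u,a)\le\min\{w(a),w(j)\}$ and $\sum_ap_aw(a)\le n+1$. With $\nu(a)^2=(n+1)w(a)$, we obtain
\begin{equation}\label{eq:W}
\sum_ap_aW(u,a)\le1,\qquad\sum_uq_t(u)W(u,a)^2\le\nu(a)^2,\qquad\E^0\nu(I)^2\le(n+1)^2 .
\end{equation}

For each $(b,a,l)$, apply Lemma~\ref{lem:loo} to the live transcripts of positive probability with $B=b$, $j\ne a$ and $l\in\cL$. The weights are $\mu(\cdot\mid b)$, and the classes are indexed by $j$. The subspace $\Psi$ is spanned by the coordinates of $\psi_l$, viewed as functions of the transcript. Its dimension is at most $d$, because $B_l$ is fixed by $b$. Let $S_l(b,a)$ be the resulting set of arms, and define
\[
S(b,a)=\{a\}\cup\cE\cup\bigcup_lS_l(b,a),\qquad\chi=W(U,I)\,\ind{j\notin S(B,I)} .
\]
Then $|S(b,a)|\le s':=1+s+2kd$. Under both $\E^0$ and $\E^1$, the pair $(B,I)$ is independent of $(U,\omega)$. Hence
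\begin{equation}\label{eq:split}
\E^0[W\Delta]=\E^0[(W-\chi)\Delta]+\E^0[\chi\ell_j]-\E^1[\chi\ell_j].
\end{equation}

\paragraph{Arms checked by playing them.}
Playing $j$ reveals $\ell_j$, so Pinsker's inequality gives $\iota_t(U)\ge2\sum_uq_t(u)p_j\Delta(u)^2$. Let $\sigma_u=\E^0[W-\chi\mid U=u]\in[0,1]$. For a fixed arm $i$, let $\bar\sigma_i=\E^0[w(I)\ind{i\in S(B,I)}]$. Then $\sigma_u^2\le\sigma_u\le\bar\sigma_j$ and $\sum_i\bar\sigma_i\le(n+1)s'$. By Cauchy--Schwarz,
\begin{equation}\label{eq:self}
\E^0[(W-\chi)\Delta]\le\Big(\sum_u\frac{q_t(u)\bar\sigma_j}{p_j}\Big)^{1/2}\sqrt{\iota_t(U)}\le\sqrt{(n+1)s'\iota_t(U)} .
\end{equation}

\paragraph{Passing to estimates.}
Put $\delta=nM\big(\sqrt{d\gamma_t}+\sqrt{\iota_t(B)}+\eps\sqrt d\big)$. Define $\bar\chi(b,i)=\E^0[\chi\mid B=b,\,j=i]\in[0,1]$. Under $\E^0$ and $\E^2$, both $j$ and $I$ have law $p$ and are independent of $(B,\omega)$. Under either law, the mean of $\chi\ell_j$ is thus the mean of $\bar\chi(B,I)\ell_I$. This is a function of $(B,H)$ with values in $[0,1]$. By Pinsker's inequality,
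\[
|\E^0[\chi\ell_j]-\E^2[\chi\ell_j]|\le\sqrt{\iota_t(B)} .
\]

If $\chi\ne0$, then the transcript is live, and $I$ and $j$ are distinct arms of $\Gamma$. Given the worlds and $I$, the mean of $Y_jG^i$ is then $\ell_jv_j\E_vG^i$, where $v=v^{t,I}\in V(\omega)$. By (E3) and (E4),
\[
\E^2[\chi\ell_j]-\E^1[\chi\ell_j]\le\E^2[\chi Y_jG^2]-\E^1[\chi Y_jG^1]+2\eps .
\]
Apply Lemma~\ref{lem:swap} to both terms on the right, with $m_1=MW$ and $m_0=M\nu$. Using \eqref{eq:W} and (E1), we get
\begin{equation}\label{eq:est}
\E^0[\chi\ell_j]-\E^1[\chi\ell_j]\le\sum_{l=1}^k\E^0\big[\ip{c_l^2-c_l^1}O\,\zeta_l\big]+\mathcal O(\delta),\qquad\zeta_l=\chi Y_jz_l .
\end{equation}
Here and below, all terms with index $l$ are zero outside the set of transcripts to which Lemma~\ref{lem:loo} was applied.

\paragraph{Measuring the bias with other arms.}
Fix $l$ and omit it from the notation. For fixed $b$ and $H$, the function $\pi\mapsto\zeta(\pi,H)$ vanishes on the classes in $S_l(b,I)$, and its norm is at most $\nu(I)M/(k\lambda)$. Let $Z$ be its image under the map of Lemma~\ref{lem:loo}. Then
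\[
\ip{c^2-c^1}O\zeta=\ip\psi O(\zeta-Z)+f_1+f_2-f_3,
\]
where
\[
f_1=\ip{c^2-c^1-\psi}O(\zeta-Z),\qquad f_2=(\ip{c^2}O-O_j)Z,\qquad f_3=(\ip{c^1}O-O_j)Z .
\]
Under $\E^0$, the transcript has law $\mu(\cdot\mid b)$ given $B=b$ and $H$. So $\ip\psi O(\zeta-Z)$ has mean zero by Lemma~\ref{lem:loo}(i).

Each $|f_i|$ is at most $3\lambda(|\zeta|+|Z|)$. By Lemma~\ref{lem:loo}(iii), we can apply Lemma~\ref{lem:swap} to $f_i$ with
\[
m_1\lesssim(M/k)(W+\nu\sqrt\tau),\qquad m_0\lesssim(M/k)\nu .
\]
By \eqref{eq:W}, $\E^0m_1^2\lesssim d(nM/k)^2$ and $\E^0m_0^2\lesssim(nM/k)^2$. The means of $f_i$ under the three laws therefore differ by $\mathcal O(\delta/k)$.

All $f_i$ vanish unless $I\in\Gamma\setminus\{j\}$, so condition on the worlds and on such an $I$. Neither $\zeta$ nor $Z$ depends on the bits in $\Theta_l$. By Lemma~\ref{lem:loo}(ii), $Z$ does not depend on $O_j$ either. The two factors of each $f_i$ are thus conditionally independent. The first factor has conditional mean at most $\eps$ in absolute value. For $f_1$ and $f_2$ this holds under $\E^2$, by (E4). For $f_3$ it holds under $\E^1$, by (E3). It follows that
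\[
|\E^2f_1|+|\E^2f_2|+|\E^1f_3|\lesssim\eps nM\sqrt d/k\le\delta/k .
\]
Hence every summand in \eqref{eq:est} is $\mathcal O(\delta/k)$.

Combining \eqref{eq:split}, \eqref{eq:self} and \eqref{eq:est} gives $\E^0[W\Delta]\lesssim\sqrt{ns'\iota_t(U)}+\delta$. Sum over rounds by Cauchy--Schwarz, using $\E\sum_t\iota_t(U)\le h_U$, $\E\sum_t\iota_t(B)\le h_B$ and Lemma~\ref{lem:swap}. Summing over the exchanges completes the proof. \qed

\subsection{ONE REPRODUCING VECTOR}

We prove Theorem~\ref{thm:main} and Theorem~\ref{thm:block}(a) together. Take $F$ and the smallest admissible $K$ from Lemma~\ref{lem:F}(b) in the general model, and from Lemma~\ref{lem:F}(a) in the block model. Put $m=2K(d+1)$.

In each world, fix a vector $c^*$ reproducing $J$, with $c^*_J=0$, $\|c^*\|_1\le\kappa$, and support $D$ of size at most $n$. In the general model, a basic optimal solution of the linear program defining $\kappa_J(V)$ has these properties. In the block model, use the basis vector of a twin.

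\paragraph{Layouts.}
A random \emph{layout} assigns the arms independently to disjoint sets. An arm goes to $\Gamma$ with probability $1/(4n)$, to each of $R_1,\dots,R_m$ with probability $q=1/(4nm)$, and to $\Theta$ otherwise. Given a layout and a world, let $\cE$ consist of the arms $j\in\Gamma$ for which one of $\Theta,R_1,\dots,R_m$ supports no simple vector reproducing $j$.

Draw $L=\lceil32n^2\log(2NT)\rceil$ independent layouts. Put $g=\lceil\log_2(2L(m+1)NT)\rceil$ and $s=2dg/q$. Say that a world \emph{fits} if $|\cE|\le s$ in every layout and if, for every $a\notin D$, some layout has $\{a,J\}\subseteq\Gamma$ and $D\subseteq\Theta$.

The first condition fails with probability at most $1/(2T)$, by Lemma~\ref{lem:anchor}(b) and a union bound. So does the second, because one layout works for a given $a$ with probability at least $(4n)^{-2}(1-1/(2n))^n\ge1/(32n^2)$. For any prior, we can therefore fix the layouts so that the world fits with probability at least $1-1/T$. We run Algorithm~\ref{alg:ts} with the prior conditioned on this event, playing arbitrarily after impossible histories. The worlds that do not fit add at most $1$ to the regret.

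\paragraph{Messages.}
Each layout defines an exchange with $k=1$, $\cL=\{1\}$ and $\Theta_1=\Theta$. In the general model, all transmitted coefficients are rounded toward zero to multiples of a number $\eta$ chosen below. In the block model no rounding is needed. If the transcript is not live, $A$ and $X$ are empty.
\begin{itemize}
\item $B$ lists $\cE$ and $B_1=\an(\Theta)$, both computed in $\omega^2$.
\item $U$ lists $j$, $D$, and the rounded version $c^1$ of $c^*$. It is active if $j\in\Gamma$ and $D\subseteq\Theta$.
\item $A$ lists simple vectors $c^2,y_1,\dots,y_m$ that reproduce $j$ in $\omega^2$ and are supported on $\Theta,R_1,\dots,R_m$, respectively. It also lists a vector $\psi$ supported on $B_1$ that agrees with $c^2-c^1$ as a functional on $V(\omega^2)$. By Lemma~\ref{lem:anchor}(a), we can take $\|\psi\|_1\le\lambda:=n(\kappa+n)$.
\item $X$ specifies convex combinations $\bar y_1,\dots,\bar y_{2K}$ of disjoint subfamilies of $y_1,\dots,y_m$ that all agree as functionals on $V(\omega^1)$.
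\end{itemize}
The last message exists by the theorem of \citet{tverberg1966}: any family of at least $(2K-1)(d+1)+1$ points in $\mathbb R^d$ can be split into $2K$ parts whose convex hulls share a point. In the block model, the $y_i$ are basis vectors of $m$ distinct arms, and $X$ simply names $2K$ of these arms that share a block of $\omega^1$.

\paragraph{Weights.}
Define
\[
F_1=F(\ip{\bar y_1}O,\dots,\ip{\bar y_K}O),\qquad F_2=F(\ip{\bar y_{K+1}}O,\dots,\ip{\bar y_{2K}}O),
\]
\[
G^i=2F_1-\ip{c^i}OF_1F_2,\qquad z=-F_1F_2 .
\]
Then (E1) holds, and (E2) holds with $M=3\lambda n^2(K+1)^2$.

To check (E3) and (E4), ignore rounding at first. Let $i\in\{1,2\}$ and $v\in V(\omega^i)\cap[r,1]^N$. The $2K$ inputs to $F_1$ and $F_2$ have a common mean $\rho$. They and $\ip{c^i}O$ are mutually independent, since the supports are disjoint. With $\phi=F(\rho,\dots,\rho)$, identity \eqref{eq:newton} gives
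\[
v_j\E_vG^i=1-(1-v_j\phi)^2 .
\]
For $i=1$ this is at most $1$, whatever the value of $\rho$. For $i=2$ we have $\rho=v_j$, so it is at least $1-1/T^2$ by Lemma~\ref{lem:F}. The remaining conditions hold by construction.

Rounding does not increase $\ell_1$ norms, and it moves the mean of each linear form by at most $2mn\eta$. Since $F$ is $n(K+1)$-Lipschitz in each argument, $\E_vG^i$ moves by $\mathcal O(MKmn\eta)$. Taking $\eta$ to be a small constant times $1/(TMKmn)$ preserves (E3) and (E4), and $\log(1/\eta)\lesssim\Lambda$.

\paragraph{Conclusion.}
We have
\[
L\lesssim n^2\Lambda,\quad s\lesssim dnm\Lambda,\quad h_B\lesssim s\Lambda,\quad h_U\lesssim n\Lambda,\quad h_A\lesssim mn\Lambda,\quad h_X\lesssim m\Lambda .
\]
These quantities and $M/\kappa$ are polynomial in $d\Lambda/r$. Proposition~\ref{prop} now proves Theorem~\ref{thm:main}.

In the block model, $n=\kappa=1$, $K\lesssim\Lambda/r$ and $M\lesssim K^2$, and the last message is shorter: $h_X\lesssim K\Lambda$. The proposition gives regret $\lesssim\Lambda K^2\sqrt{Td^2K^2\Lambda^3}$. This proves Theorem~\ref{thm:block}(a). \qed

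\subsection{MANY TWINS}

For Theorem~\ref{thm:block}(b), let $K=\lceil2\log(6T)/r\rceil$ and $D=\emptyset$. Assign the arms independently and uniformly to $3K$ buckets, arranged in three groups of $K$. Each group defines an exchange with $k=K$. Its buckets are $\Theta_1,\dots,\Theta_K$, and $\Gamma$ is the union of the other two groups. The message $U$ is active if $j\in\Gamma$. Any two arms lie together in one of the three sets $\Gamma$, so every pair $(\omega,a)$ is covered.

Let $\cE$ consist of the arms of $\Gamma$ that have no twin in some $\Theta_l$, and put $s=6dK\lceil\log_2(6KNT)\rceil$. A world fits if, for each group, $|\cE|\le s$ and at least $K/2$ of its buckets contain a twin of $J$. The first condition fails with probability at most $1/(2T)$, by Lemma~\ref{lem:anchor}(b). Since $J$ has at least $12K$ twins, the second fails with probability at most $3\cdot2^K(5/6)^{12K}\le3e^{-K}\le1/(2T)$. As before, fix the buckets and condition the prior on fitting.

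The message $B$ lists $\cE$ and the sets $B_l=\an(\Theta_l)$. The message $U$ lists $j$, the set $\cL$ of buckets that contain a twin of $j$ in $\omega^1$, and the basis vector $c^1_l$ of one such twin for each $l\in\cL$. For a live transcript, $A$ lists, for each $l\in\cL$, the basis vector $c^2_l$ of a twin of $j$ in $\omega^2$ that lies in $\Theta_l$. It also lists the vector $\psi_l$ obtained from $c_l^2-c_l^1$ by replacing both arms with their anchors in $\omega^2$. The message $X$ is empty.

Let $G^i=F\big((\ip{c^i_l}O)_{l\in\cL}\big)$, where $F$ is the function of Lemma~\ref{lem:F}(a) with $|\cL|\ge(\log T)/r$ arguments. That lemma and the construction give (E3) and (E4). Changing the arguments from $c^1_l$ to $c^2_l$ one at a time gives (E1), where $z_l$ is a partial derivative of $F$. This derivative does not involve bucket $l$, and $|z_l|\le K$. Thus (E2) holds with $\lambda=2$ and $M=2K^2$.

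Finally, $h_B\lesssim dK\Lambda^2$, $h_U,h_A\lesssim K\Lambda$ and $h_X=1$. Proposition~\ref{prop} gives regret $\lesssim K^3\Lambda\sqrt{dT}$, as claimed. \qed

\section{LOWER BOUNDS}

We now show that the dependence on $\kappa$ in Theorem~\ref{thm:main}, and on $d$ in both parts of Theorem~\ref{thm:block}, is necessary. In the hard instances, the observation probabilities do not depend on the arm played.

\begin{theorem}\label{thm:lower}
In each of the following cases, for every strategy, there are an environment and an arm $j$ as described.
\begin{itemize}
\item[\textup{(a)}] Let $N\ge3$, $r\le1/4$ and $\kappa\in[1,\infty]$. Then $\dim V\le2$, $\kappa_j(V)\le\kappa$, and
$R_T(j)\gtrsim\min\{\kappa/r,\sqrt N,\sqrt T\}\sqrt T$.
\item[\textup{(b)}] Let $d\ge3$, $N\ge d^2$, $T\ge d^6$ and $r\le1/4$. Then the environment has at most $d$ blocks, $j$ has a twin, and $R_T(j)\gtrsim d\sqrt T$.
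\item[\textup{(c)}] Let $d\ge3$, $m\ge1$, $N\ge d(m+1)$, $T\ge md^2$ and $r\le1/4$. Then the environment has at most $d$ blocks, $j$ has $m$ twins, and $R_T(j)\gtrsim\sqrt{dT}$.
\end{itemize}
\end{theorem}

\begin{proof}
We use the change of measure of \citet{auer2002}. Losses and probabilities are drawn before the game, independently across rounds. There are a null law $P_0$ and one alternative $P_j$ for each of $N'\ge2$ candidate arms. Non-candidates always have loss $1$. Under $P_0$, candidate $i$ has loss $(1+x_i)/2$, where the $x_i$ are independent uniform signs. Under $P_j$, arm $j$ has mean loss $1/2-\Delta$, with $\Delta\le1/8$, and the other candidates have mean loss $1/2$.

Suppose that the one-round divergence $\mathrm{KL}(P_0\|P_j)$ of the observation is $\mathcal O(\Delta^2)$ when $j$ is played and $\mathcal O(\eta)$ otherwise. By the chain rule and Pinsker's inequality, the expected fraction of rounds spent on $j$ under $P_j$, averaged over $j$, is at most
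\[
1/N'+\mathcal O\big(\sqrt{T\Delta^2/N'+T\eta}\big).
\]
If $T\Delta^2/N'$ and $T\eta$ are small enough constants, some $j$ has regret at least $\Delta T/4$ under $P_j$. The same then holds for some realization of the environment. Below, $c$ is a small universal constant.

\medskip\noindent(a) We add one informative arm to the masking construction of \citet{cohen2016}. The candidates are $1,\dots,N-1$. Under $P_0$, all probabilities equal $\rho=2r$. Under $P_j$, with $\beta=2/(\kappa+1)$, let
\begin{equation}\label{eq:mask}
P_j[x_j=x]=\frac{1-2\Delta x}2,\qquad v_j=\frac\rho{1-2\Delta x_j},
\end{equation}
and let $v_N=\rho+\beta(v_j-\rho)$. Take $V$ to be the span of the all-ones vector and $e_j+\beta e_N$. On $V$ we have $v_j=v_N/\beta-(1/\beta-1)v_i$ for any other candidate $i$ when $\beta>0$. Hence $\kappa_j(V)\le\kappa$.

Playing $j$ gives divergence $\mathcal O(\Delta^2)$. If $j$ is not played, \eqref{eq:mask} shows that $(O_j,Y_j)$ has its null law, so only $O_N$ is informative. Given $O_j=1$ and $Y_j$, its mean is $\rho+\mathcal O(\beta\rho\Delta)$. Its overall mean is $\rho$, so given $O_j=0$ its mean is $\rho+\mathcal O(\beta\rho^2\Delta)$. Since $O_j=1$ has probability $\rho$, we can take $\eta=(\beta\rho\Delta)^2$. Choose $\Delta=c\min\{\kappa/r,\sqrt N,\sqrt T\}/\sqrt T$.

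\medskip\noindent(b) Let $m=\lceil d/2\rceil$, and arrange $m^2$ candidates in $m$ groups of size $m$. The remaining arms form one block with probability $1/2$. Under $P_0$, each group is a block. Its probability $\theta$ is uniform on $\{\frac12-\frac1{8m},\frac12,\frac12+\frac1{8m}\}$, independently of the losses and of the other groups.

Under $P_j$, only the group of $j$ changes. Arm $j$ and one other arm $i$ keep the probability $\theta$. Each of the other $m-2$ arms becomes a block of its own. Their probabilities form a vector $\xi\in\{1/4,3/4\}^{m-2}$ whose entries, given $\theta$, are independent with mean $\theta$. There are at most $2m-1\le d$ blocks, and the law of $O$ is unchanged.

Let $\alpha(\theta)$ be the Lagrange weights that satisfy $\sum_\theta\alpha(\theta)f(\theta)=f(0)$ for all polynomials $f$ of degree at most two. They obey $|\alpha(\theta)|\le64m^2$. The likelihoods of $\xi$ under the three values of $\theta$ are within a constant factor of each other, so $P_j[\theta\mid\xi]\gtrsim1$. Hence $\varphi=\alpha(\theta)/P_j[\theta\mid\xi]$ satisfies $|\varphi|\lesssim m^2$ and
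\begin{equation}\label{eq:lagrange}
\E[\varphi f(\theta)\mid\xi]=f(0)\qquad\text{whenever }\deg f\le2 .
\end{equation}
Take $\Delta=cd/\sqrt T\le c/d^2$. Given $(\theta,\xi)$, let $\ell_j$ be Bernoulli with mean $1/2-\Delta\varphi$. By \eqref{eq:lagrange}, its overall mean is $1/2-\Delta$.

If $j$ is not played, its loss is seen only when $O_j=1$. Applying \eqref{eq:lagrange} to $\theta^2$ and $\theta(1-\theta)$ shows that the whole observation has exactly its null law. Thus $\eta=0$.

If $j$ is played, apply \eqref{eq:lagrange} to $\theta$ and $1-\theta$. Given $O$, the mean of $\ell_j$ is $1/2$ when $O_i=1$. When $O_i=0$, it is $1/2-\Delta/P_j[O_i=0\mid\text{the other bits}]$, which is within $3\Delta$ of $1/2$. The divergence is $\mathcal O(\Delta^2)$, and the claim follows with $N'=m^2$.

\medskip\noindent(c) Take $d-1$ candidates. Give each candidate $i$ its own set $A_i$ of $m$ non-candidates, all with probability $1/(2(1-2\Delta x_i))$. Under $P_0$, all other arms have probability $1/2$. Under $P_j$, use \eqref{eq:mask} with $\rho=1/2$. Arm $j$ then joins the block $A_j$, and there are at most $d$ blocks. Take $\Delta=c\sqrt{d/T}$, so that $m\Delta^2\le1$.

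Playing $j$ gives divergence $\mathcal O(\Delta^2)$. Otherwise the two laws agree on the event $O_j=1$. On $O_j=0$, they differ only in the bits of $A_j$. Let $Q_\pm$ be the law of these bits given $x_j=\pm1$. Their two conditional laws are
\[
\tfrac12Q_++\tfrac12Q_-\qquad\text{and}\qquad(\tfrac12-2\Delta)Q_++(\tfrac12+2\Delta)Q_- .
\]
The divergence is at most $8\Delta^2\chi^2(Q_+\|Q_-)\le8\Delta^2\big((1+\mathcal O(\Delta^2))^m-1\big)\lesssim m\Delta^4$. With $\eta=m\Delta^4$, we have $T\eta=c^4md^2/T\le c^4$, as required.
\end{proof}

\section{CONCLUSION \& FUTURE WORK}

We have shown that hidden side observations remain useful when their probabilities are heterogeneous, change adversarially, and follow an unknown low-rank structure. For fixed $d\ge2$ and $r\le1/4$, Theorems~\ref{thm:main} and~\ref{thm:lower}(a), together with the \texttt{Exp3} bound of \citet{auer2002}, determine the minimax regret up to logarithmic factors. The lower bound of \citet{cohen2016} is the endpoint $\kappa=\infty$ of this characterization. In block models, one twin already gives $d\sqrt T$, and logarithmically many give $\sqrt{dT}$.

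The main open question is computational. Our strategy solves a very large zero-sum game. We have thus answered the statistical part of the question of \citet{kocak2016}, but we do not know whether a polynomial-time algorithm achieves the same rates.

Two exponents also remain undetermined. For general subspaces, the power of $d$ in Theorem~\ref{thm:main} is large, while our lower bound is linear in $d$. For two blocks and one twin, the dependence on $r$ lies between $r^{-1}$ and $r^{-3}$, since the instance of Theorem~\ref{thm:lower}(a) with $\kappa=1$ is such a model. In particular, the Erd\H os--R\'enyi rate $\sqrt{T/r}$ does not extend to this case. Finally, it would be useful to allow some edge probabilities to vanish, as they do between disconnected communities.

\end{document}
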